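# The Cost of Reflection in Superposition

Claude

*Autonomous unpublished manuscript*

Schoisswohl and Kovács replace the induction scheme by finitely many axioms for a truth predicate. Their superposition provers already struggle with encoded conjectures that need no induction, and they name the term ordering as a possible cause. We study how much a better ordering, or a better axiomatisation, can achieve.

Over arithmetic with one uninterpreted predicate, we give ground propositional tautologies of size $N$ whose truth takes $2^{\Omega(N/\log N)}$ inferences to prove from their axioms. This holds for every ground-total simplification ordering and every selection of negative literals. The bound is tight, whereas unordered resolution needs only $O(N)$ steps. When the base symbols are propositional and least in the ordering, we prove an exponential bound for every axiomatisation of truth that expands all base models on common domains. Both bounds concern superposition without splitting, subsumption resolution or new definitions. Finally, we change the axioms and the ordering together, so that superposition simulates Hilbert proofs with full induction in polynomially many inferences.

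## 1 Introduction

Induction can be given to a theorem prover as an inference rule or as part of its input. Schoisswohl and Kovács [11] take the second route. Their *reflective extension* of a theory adds codes for formulas and a satisfaction predicate governed by Tarski's clauses. A single axiom then expresses all instances of induction.

The method depends on the prover's ability to reason about codes. The experiment **Refl** of [11] tests this ability by asking for proofs that an axiom, or a simple theorem, is true. SMT solvers prove the truth of all the axioms tested, while superposition provers do not. The authors suggest that the Knuth–Bendix ordering may be responsible, since it orients an evaluation axiom against its intended direction. They leave open which search heuristics could make the method practical. We show that some obstacles are independent of the search, because no short refutation exists.

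Ordering restrictions are known to be costly in propositional logic. Bonet et al. [4] separate ordered from unrestricted resolution exponentially. Mull, Pang and Razborov [10] show that imposing the order on just one premise gains at most a polynomial. Singh et al. [12] obtain lower bounds for partially ordered resolution from the size of CNF interpolants. It is also well known that unfolding connectives without naming subformulas can produce exponentially many clauses.

These facts do not settle the question for reflection. The Tarski axioms contain variables, so a prover can derive a general lemma and use it many times. It can also resolve on a literal that stops being maximal under a later substitution. A superposition refutation therefore need not have an ordered ground instance. We address this with an invariant on non-ground clauses, followed by bottleneck counting in the style of Haken [5].

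Our contributions are the following.

- For the axioms of [11], we prove a tight exponential lower bound on encoded ground tautologies over independent atoms. It holds for all ground-total simplification orderings and all selections of negative literals (Section 3).
- For orderings in which propositional base symbols are least, we prove an exponential lower bound that is independent of the axioms and of the Gödel encoding. It assumes only that base models expand on common domains (Section 4).
- For each finite signature, we construct a finite conservative axiomatisation of induction, an ordering and a selection rule with which superposition simulates Hilbert proofs in polynomially many inferences (Section 5).

The lower bounds cover the superposition rules, demodulation and clause deletion. They do not cover splitting, subsumption resolution (including its unit case), or definitions introduced during the search. They are asymptotic, and do not diagnose the small benchmarks of [11].

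## 2 Preliminaries

**Reflection.** We use multi-sorted first-order logic with primitives $\bot,\neg,\vee,\forall,\approx$, and write $\beta\to\gamma$ for $\neg\beta\vee\gamma$. The reflective signature [11] extends a base signature $\Sigma$ by sorts $\mathsf{var}_\sigma$, $\mathsf{term}_\sigma$, $\mathsf{form}$ and $\mathsf{env}$. We usually omit sort indices.

The code $\ulcorner\alpha\urcorner$ of a formula replaces each symbol by its dotted counterpart. The variable $x_i$ is named by $\mathsf v_i=\mathsf{next}^i(\mathsf v_0)$, and as a term it has code $\mathsf{inj}(\mathsf v_i)$. We write $S(e,\varphi)$ for reflective satisfaction and $\mathsf{get}$ for the variable lookup $\mathsf{eval}^v$, and put

$$\mathbf T[\alpha]=S(\mathsf{empty},\ulcorner\alpha\urcorner).$$

The axioms for negation and disjunction give a set $\mathcal B$ of five clauses:

$$\neg S(e,\dot\neg\varphi)\vee\neg S(e,\varphi),\qquad S(e,\dot\neg\varphi)\vee S(e,\varphi),$$

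$$\neg S(e,\varphi\,\dot\vee\,\psi)\vee S(e,\varphi)\vee S(e,\psi),\tag{Or}$$

$$S(e,\varphi\,\dot\vee\,\psi)\vee\neg S(e,\varphi),\qquad S(e,\varphi\,\dot\vee\,\psi)\vee\neg S(e,\psi).$$

The quantifier axiom gives $\neg S(e,\dot\forall v.\varphi)\vee S(\mathsf{push}(e,v,x),\varphi)$ and, with a Skolem function,

$$\neg S(\mathsf{push}(e,v,\mathsf{sk}(e,v,\varphi)),\varphi)\vee S(e,\dot\forall v.\varphi).\tag{Gen}$$

The other axioms are $\neg S(e,\dot\bot)$, the truth conditions for atomic codes, and the equations for evaluating variables and terms. The reflective induction axiom uses $S$ only with environments headed by $\mathsf{push}$.

For formulas with several variables, the Tarski biconditionals also require the $\mathsf v_i$ to be distinct. This is not among the axioms listed in [11]. We therefore add that $\mathsf{next}$ is injective and never takes the value $\mathsf v_0$. Our lower bounds hold with or without this addition.

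Every $\Sigma$-structure expands to a *reflective model* of the truth axioms, in which codes denote actual syntax and environments denote variable assignments.

**Superposition.** An *ordering* $\succ$ is a simplification ordering that is total on ground expressions, with predicate symbols treated as function symbols. Literals are compared as multisets: $s\approx t$ as $\{s,t\}$, and $s\not\approx t$ as $\{s,s,t,t\}$. Any other atom $A$ is compared as $A\approx\top$, with $\top$ least.

The calculus consists of resolution, positive factoring, superposition, equality resolution and equality factoring [1, 8]. Negative literals may be selected. A literal can be used if it is selected, or if nothing in its clause is selected and it is maximal after unification. A positive literal used for resolution or superposition must be strictly maximal.

Superposition from $s\approx t$ requires $s\not\preceq t$ after unification. It acts at a non-variable position and, within an equation or disequation, on a side that is not $\preceq$ the other. Duplicate literals are merged. A derived clause may be reused freely.

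We prove the lower bounds for a more permissive system.

**Definition 1** (Liberal derivation)**.** *A liberal derivation treats clauses as sets and uses the following rules.*

1. *From $C$ infer $C\theta$.*
2. *From $C\vee A$ and $D\vee\neg B$ infer $(C\vee D)\theta$, provided that $A\theta=B\theta$, $A$ is not an equation, and no atom of $C$ is greater than $A$.*
3. *From $C\vee s\approx t$ and $D\vee L[s]$ infer $C\vee D\vee L[t]$.*
4. *From $C\vee s\not\approx s$ infer $C$.*
5. *From $C\vee s\approx t\vee s\approx t'$ infer $C\vee t\not\approx t'\vee s\approx t'$.*

*In rule 2 we call $C\vee A$ the positive premise.*

Maximality after unification implies maximality before it. Hence every superposition refutation, with any selection of negative literals, gives a liberal refutation with the same number of resolution steps. Demodulation is covered by rules 1 and 3.

## 3 A lower bound for all orderings

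### 3.1 Hard conjectures

We first isolate what we need to know about the axioms outside $\mathcal B$.

**Definition 2** (Inert clauses)**.** *An atom $S(e,\chi)$ is exposed if $e$ is a variable or $\mathsf{empty}$, and $\chi$ is a variable or is headed by $\dot\neg$ or $\dot\vee$. A clause set is inert if it contains no exposed atom and no equation of sort $\mathsf{env}$, $\mathsf{form}$ or $\mathsf{term}_\sigma$.*

The reflective axioms outside $\mathcal B$ are inert. So are the reflective induction axioms and all clauses of the base theory.

Let $A_1,\dots,A_n$ be distinct ground base atoms, and let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. Our conjecture is a conjunction of instances of *reductio ad absurdum*:

$$\rho_{ij}=(A_i\to A_j)\to\big((A_i\to\neg A_j)\to\neg A_i\big),\qquad \alpha_G=\neg\bigvee_{(i,j)}\neg\rho_{ij}.$$

The disjunction runs over both orientations of every edge, with any bracketing. Clearly $\alpha_G$ is a tautology.

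The *boundary* of a set of vertices consists of its members that have a neighbour outside it. The vertex separation number $\mathrm{vs}(G)$ is the minimum, over linear orders of the vertices, of the largest boundary size of an initial segment. It equals the pathwidth of $G$ [6].

**Theorem 1** (All orderings)**.** *Let $\mathcal C$ be inert. Suppose that every assignment of truth values to $\mathbf T[A_1],\dots,\mathbf T[A_n]$ is realised in a model of $\mathcal B\cup\mathcal C$. Then, for every ordering, every liberal refutation of*

$$\mathcal B\cup\mathcal C\cup\{\neg\mathbf T[\alpha_G]\}$$

*has at least $2^{\mathrm{vs}(G)}$ resolution steps.*

Fix the ordering and the refutation. Order the vertices increasingly by the atoms $\mathbf T[\neg A_i]$. Choose an initial segment whose boundary $V$ has at least $\mathrm{vs}(G)$ elements. For $j\in V$, let $h(j)$ be a neighbour outside the segment.

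Now fix $X\subseteq V$. Choose a model $\mathcal M$ of $\mathcal B\cup\mathcal C$ in which $\mathbf T[A_i]$ is false exactly for $i\in X$. For $j\in V$ define

$$\ell_j=\begin{cases}A_j&\text{if }j\in X,\\ \neg A_j&\text{otherwise,}\end{cases}\qquad L_j=\mathbf T[\ell_j],\qquad K_j=\mathbf T[\neg A_{h(j)}\vee\ell_j].$$

The subterm property and the choice of the segment give

$$K_k\succ\mathbf T[\neg A_{h(k)}]\succ\mathbf T[\neg A_j]\succeq L_j\qquad\text{for all }j,k\in V.\tag{1}$$

Call a clause *$X$-critical* if, for each $j\in V$, it contains $L_j$ as a positive literal but does not contain the other of $\mathbf T[A_j]$ and $\mathbf T[\neg A_j]$ as a positive literal. A clause is critical for at most one $X$. We will find an $X$-critical positive premise.

### 3.2 Perturbations

Forcing a single $K_j$ to be true makes the conjecture false, at the price of violating (Or). To follow this violation through general lemmas, we also allow non-ground atoms to be forced.

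**Definition 3** (Perturbation)**.** *A perturbation of type $j\in V$ is a triple $w=(\eta,u,W)$, where:*

- *$\eta$ is a variable assignment in $\mathcal M$;*
- *$u$ assigns a truth value to each exposed atom whose second argument is a variable;*
- *$W$ is a set of atoms of the form $S(e,a\,\dot\vee\,b)$, each having some $K_k$ as an instance, and the ground atoms in $W$ are exactly $\{K_j\}$.*

*It gives a truth value $w(A)$ to every atom, ground or not. Atoms that are not exposed are evaluated in $(\mathcal M,\eta)$. Exposed atoms are evaluated recursively, starting from these values and $u$, by*

$$\begin{aligned}w(S(e,\dot\neg a))&\iff\text{not }w(S(e,a)),\\ w(S(e,a\,\dot\vee\,b))&\iff S(e,a\,\dot\vee\,b)\in W\text{ or }w(S(e,a))\text{ or }w(S(e,b)).\end{aligned}\tag{2}$$

*An atom $S(e,a\,\dot\vee\,b)\in W$ excuses the positive literal $S(e,b)$. A clause is good if, under every perturbation of every type, it has a true or an excused literal.*

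The equivalences (2) hold for all terms $e$. If $e$ is neither a variable nor $\mathsf{empty}$, the atoms involved are neither exposed nor in $W$, and (2) follows from $\mathcal M\models\mathcal B$.

**Lemma 1.** *Every input clause is good.*

*Proof.* Let $w$ have type $j$. The clauses of $\mathcal C$ are evaluated in $\mathcal M$, so they are true. By (2), so are the clauses of $\mathcal B$ other than (Or). If (Or) is false, its first atom is in $W$ and its last literal is excused.

For the goal, put $i=h(j)$. Both $\mathbf T[A_i\to A_j]$ and $\mathbf T[A_i\to\neg A_j]$ are true under $w$: one is $K_j$, and the other has a true right disjunct. The atom $\mathbf T[\neg A_i]$ is false. Since $K_j$ is the only ground atom in $W$, it follows that $\mathbf T[\rho_{ij}]$ is false. By (2), $\mathbf T[\alpha_G]$ is false. □

**Lemma 2** (Substitution)**.** *For every perturbation $w$ and substitution $\theta$ there is a perturbation $w^\theta$ of the same type such that $w^\theta(A)=w(A\theta)$ for all atoms $A$. Moreover, if $A$ is excused under $w^\theta$, then $A\theta$ is excused under $w$.*

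*Proof.* Let $\eta^\theta(x)$ be the value of $x\theta$ under $\eta$. Put $u^\theta(A)=w(A\theta)$ and

$$W^\theta=\{S(e,a\,\dot\vee\,b)\mid S(e,a\,\dot\vee\,b)\theta\in W\}.$$

Each member of $W^\theta$ has some $K_k$ as an instance, and $W^\theta$ has the same ground members as $W$. The claim about excuses is immediate.

An instance of a non-exposed atom is non-exposed, so $w^\theta(A)=w(A\theta)$ for such atoms. For exposed atoms with a variable as second argument it holds by definition. The remaining cases follow by induction from (2). □

**Lemma 3.** *In the given refutation, rules 1, 3, 4 and 5 preserve goodness.*

*Proof.* Rule 1 is covered by Lemma 2. Equations are evaluated in $(\mathcal M,\eta)$ and are never excused, which settles rules 4 and 5.

Consider rule 3, and a perturbation under which $C\vee D$ has no true or excused literal. Then $s\approx t$ is true, and $L[s]$ is true or excused.

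No rule introduces an equation at a new sort, so the sort of $s$ and $t$ is not $\mathsf{env}$, $\mathsf{form}$ or $\mathsf{term}_\sigma$. Because the $A_i$ are ground, every term occurring in $K_k$ or $L_k$ has one of those sorts. The same holds for any atom having $K_k$ or $L_k$ as an instance. Thus an atom containing $s$ or $t$ is neither in $W$ nor excused. In particular, $L[s]$ is true.

It remains to see that replacing $s$ by $t$ preserves the value of an atom. A non-exposed atom stays non-exposed, since the replacement cannot change the head of an argument of $S$. For such atoms the claim holds in $\mathcal M$. In an exposed atom, $s$ occurs strictly inside the second argument. The claim follows by induction from (2), as neither version of the atom is in $W$. □

### 3.3 Critical clauses

Only resolution remains. This is the one place where the ordering is used.

**Lemma 4.** *If rule 2 has good premises and a conclusion that is not good, then its positive premise is $X$-critical.*

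*Proof.* Write the premises as $E=C\vee A$ and $D\vee\neg B$. Choose a perturbation $w'$, of type $j$, under which $(C\vee D)\theta$ has no true or excused literal. The clause $(D\vee\neg B)\theta$ is good, and negative literals are never excused. Hence $A\theta=B\theta$ is false under $w'$.

Let $w=(w')^\theta=(\eta,u,W)$. By Lemma 2, every literal of $E$ is false under $w$, and no literal of $C$ is excused.

Call $S(e,a\,\dot\vee\,b)$ *visible* if $E$ has an atom $S(e,\chi)$ such that $a\,\dot\vee\,b$ is a subterm of $\chi$. The values of the atoms of $E$ depend on $W$ only through its visible members. Let $W_0$ consist of the visible non-ground members of $W$, and define

$$w_k=(\eta,u,W_0\cup\{K_k\})\qquad(k\in V).$$

This is a perturbation of type $k$.

*No member of $W_0$ excuses a literal of $E$.* It cannot excuse a literal of $C$, since $W_0\subseteq W$. If it excused $A=S(e,b)$, visibility would give an atom $S(e,\chi)$ of $E$ with $b$ a proper subterm of $\chi$. This atom would be greater than $A$, contrary to rule 2.

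*The atom $A$ is $L_j$.* The perturbations $w_j$ and $w$ agree on the atoms of $E$. Since $E$ is good, one of its literals is excused under $w_j$. By the previous paragraph it is excused by $K_j$, so it is $L_j$. As $K_j\in W$, this literal is not in $C$. Therefore $A=L_j$.

*The clause $E$ contains every $L_k$.* If $K_k$ were visible, then $E$ would have an atom $\succeq K_k$, and this atom would be greater than $A$ by (1). So no $K_k$ is visible, and every $w_k$ agrees with $w$ on the atoms of $E$. By goodness, $E$ has a literal excused under $w_k$. That literal can only be $L_k$.

Finally, the other of $\mathbf T[A_k]$ and $\mathbf T[\neg A_k]$ is true under $w$, so it is not a literal of $E$. □

*Proof of Theorem 1.* The input clauses are good and the empty clause is not. By Lemmas 3 and 4, the first clause that is not good comes from a resolution step with an $X$-critical positive premise. The $2^{|V|}$ choices of $X$ give distinct premises. □

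**Corollary 1.** *Let $\mathscr T$ be Robinson arithmetic with one additional, uninterpreted unary predicate. There are ground propositional tautologies $\alpha$, of arbitrarily large size $N$, such that refuting $\neg\mathbf T[\alpha]$ from the reflective extension of $\mathscr T$ takes $2^{\Omega(N/\log N)}$ superposition inferences. This holds with or without reflective induction, and with or without $\alpha$ as an axiom. The ordering and the selection may depend on $\alpha$.*

*Proof.* Let $A_i=P(t_i)$, where $t_i$ is a term of size $O(\log n)$ denoting $i$. The reflective models over the standard natural numbers, with $P$ arbitrary, satisfy reflective induction and realise all truth assignments to these atoms. They also satisfy every tautology. Hence Theorem 1 applies.

There is an $\varepsilon>0$ such that, for all large even $n$, some cubic graph on $n$ vertices has at least $\varepsilon n$ edges leaving every set of $n/2$ vertices [3]. For this graph, $\mathrm{vs}(G)\ge\varepsilon n/3$, while $\alpha_G$ has size $O(n\log n)$. □

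### 3.4 Tightness

The ordering restriction is the cause of the lower bound, and the exponent cannot be improved.

**Proposition 1.**

*(a) If $G$ has $m$ edges, unordered resolution refutes $\neg\mathbf T[\alpha_G]$ in $O(m)$ steps from ground instances of $\mathcal B$.*

*(b) Let $\alpha$ be a ground propositional tautology with $n$ distinct atoms and $r$ subformulas. For every ordering, superposition without selection refutes $\neg\mathbf T[\alpha]$ from $\mathcal B\cup\{\neg S(e,\dot\bot)\}$ in at most $r2^n$ inferences.*

*Proof.* (a) By the completeness of propositional resolution for consequences, one fixed derivation pattern yields each unit $\mathbf T[\rho_{ij}]$. From it we get $\neg\mathbf T[\neg\rho_{ij}]$. Two steps with (Or) for each disjunction sign, and one step for the outer negation, give $\mathbf T[\alpha_G]$.

(b) For a truth assignment $I$ to the atoms of $\alpha$, read $\mathbf T[\beta]$ as the value of $\beta$ under $I$. For each $I$ we maintain a derived ground clause $C_I$ that is false under $I$. Initially it is the goal. We eliminate the atoms $\mathbf T[\beta]$, for subformulas $\beta$, in decreasing order.

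Suppose $C_I$ contains the current atom $\mathbf T[\beta]$. If $\beta$ is $\bot$, a negation or a disjunction, resolve on it with an axiom for its main connective. The axiom can be chosen so that the new literals, which concern immediate subformulas, are false under $I$.

If $\beta$ is atomic, let $I'$ differ from $I$ only at $\beta$. All smaller atoms have the same values under $I$ and $I'$, by the subterm property. So either $C_{I'}$ omits $\mathbf T[\beta]$ and can replace $C_I$, or the resolvent of $C_I$ and $C_{I'}$ can replace both.

All these steps use strictly maximal literals. Each of the $r$ rounds takes at most $2^n$ steps, and the final clauses are empty. □

Over a fixed finite signature, a formula of size $N$ has $O(N/\log N)$ distinct atoms. The worst case in Corollary 1 is therefore $2^{\Theta(N/\log N)}$. For the complete graph, the bounds are $2^{n-1}$ and $O(n^22^n)$, so the shortest refutation is about as long as the truth table.

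## 4 A lower bound for all axiomatisations

One could instead redesign the axioms and have the prover unfold them as definitions, by placing the new symbols above the base symbols. For propositional base symbols this fails regardless of the design. The reason is the familiar connection between such orderings and interpolation [7, 12]. We give a direct proof that allows selection, equality and non-ground clauses.

Let $p_1,q_1,\dots,p_n,q_n$ be nullary predicates, let $\Gamma_n=\{\neg p_i\vee\neg q_i\mid i\le n\}$, and let $\beta_n$ be the conjunction of $\Gamma_n$.

Say that an ordering makes these symbols *least* if every other atom, except an equation between variables, is greater than all of them. A lexicographic path ordering does so when they come first in the precedence after $\top$. So does a Knuth–Bendix ordering with such a precedence, if they have the weight of a variable.

**Theorem 2** (All axiomatisations)**.** *Let $\mathcal C$ be any clause set. Suppose that each truth assignment falsifying $\beta_n$ extends to a model of $\mathcal C$, and that these models have the same domains. For every ordering that makes the $p_i,q_i$ least, every liberal refutation of $\Gamma_n\cup\mathcal C$ has at least $2^n$ resolution steps.*

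*Proof.* Choose $\ell_i\in\{p_i,q_i\}$ for each $i$, and let $I$ make exactly these atoms false. Changing $\ell_i$ to true falsifies $\beta_n$. Let $\mathcal M_i$ be the corresponding model of $\mathcal C$.

In this proof, call a clause *good* if, for every $i$, it contains $\neg\ell_i$ or is valid in $\mathcal M_i$. The input clauses are good. Rules 1, 3, 4 and 5 are sound and never remove $\neg\ell_i$. So the first clause that is not good is a resolvent $(C\vee D)\theta$. For some $i$, it omits $\neg\ell_i$ and is not valid in $\mathcal M_i$.

Its positive premise $E=C\vee A$ also omits $\neg\ell_i$, and is therefore valid in $\mathcal M_i$. By soundness, the negative premise is not valid there. It must contain $\neg\ell_i$, and this must be the resolved literal. Hence $A=\ell_i$.

By the ordering condition, $C$ consists of literals over the $p_k,q_k$ and of equations or disequations between variables. It is false in $\mathcal M_i$ under some assignment $\eta$. It contains neither $\neg\ell_i$ nor $\ell_i$, the latter being true in $\mathcal M_i$. Consequently all propositional literals of $E$ are false under $I$.

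For each $k$, it follows that $\neg\ell_k\notin E$, so $E$ is valid in $\mathcal M_k$. Its equational literals remain false under $\eta$, since the domains are the same. Thus $E$ has a propositional literal that is true in $\mathcal M_k$ and false under $I$. This literal is $\ell_k$.

The positive propositional literals of $E$ are therefore exactly $\ell_1,\dots,\ell_n$. The $2^n$ choices give distinct premises. □

To apply the theorem, let $\mathcal R$ be any clausal axiomatisation of truth, with any Gödel encoding, that proves $\mathbf T[\beta_n]\leftrightarrow\beta_n$. Assume that all truth assignments extend to models of $\mathcal R$ on common domains, as they do for reflective models. Taking $\mathcal C=\mathcal R\cup\{\neg\mathbf T[\beta_n]\}$ shows that, under these orderings, proving the truth of the axiom $\beta_n$ takes at least $2^n$ inferences.

## 5 Polynomial simulation of induction

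We now avoid both obstacles. We add clauses that are not inert, and we place the base symbols *above* the symbols for codes. That axioms can simulate cuts is known from higher-order logic [2], and describing a proof system by Horn clauses is standard. The main task here is to turn arbitrary input clauses into statements about their codes while respecting the ordering.

Fix a finite signature $\Sigma$ and a polynomial-time decidable set $\mathcal I$ of $\Sigma$-formulas, such as the structural induction schemes. Fix a standard Hilbert calculus with polynomial-time decidable logical axioms, modus ponens and generalisation. Hypotheses are read universally. The size of a proof is the total size of the codes of its lines.

Call a clause *normal* if it has no repeated literal, no literal $t\approx t$ or $t\not\approx t$, and no disequation between variables. Every non-valid clause can be made normal by equality resolution and merging.

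**Theorem 3** (Simulation)**.** *There are a finite clause set $\mathcal R^+$ containing the reflective truth axioms, a lexicographic path ordering and a selection rule with the following properties.*

*(a) $\mathcal R^+$ entails $\mathcal I$, and every model of $\mathcal I$ expands to a model of $\mathcal R^+$.*

*(b) If $\Gamma$ is a set of normal $\Sigma$-clauses and a sentence $\alpha$ has a Hilbert proof of size $N$ from $\Gamma\cup\mathcal I$, then $\Gamma\cup\mathcal R^+\cup\{\neg\mathbf T[\alpha]\}$ has a superposition refutation with $N^{O(1)}$ inferences. For $\alpha=\bot$, the last clause can be omitted.*

The case $\alpha=\bot$ covers ordinary inductive problems. There $\Gamma$ includes the negated conjecture, and $\Sigma$ includes its Skolem symbols.

### 5.1 Axiomatisation

We add predicates $\mathsf{Val}(e,a,x)$, meaning $\mathsf{eval}(e,a)\approx x$, and $\mathsf{Lit}(z,e,\varphi)$, meaning $S(e,\varphi)$. The dummy argument $z$ has sort $\mathsf{form}$. We also add a predicate $\mathsf{Ax}$ on codes.

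Below, $f$ and $P$ range over $\Sigma$, while $g$ ranges over the function symbols of $\Sigma$ and the symbols $\mathsf{get}$. We abbreviate $\bigvee_k\neg\mathsf{Val}(e,a_k,x_k)$ by $\neg\mathsf{Val}(e,\bar a,\bar x)$.

$$\begin{array}{ll}
\mathsf{Val}(e,\mathsf{inj}(v),\mathsf{get}(e,v))&(\mathrm V_1)\\
\mathsf{Val}(e,\dot f(\bar a),f(\bar x))\vee\neg\mathsf{Val}(e,\bar a,\bar x)&(\mathrm V_2)\\
\neg P(\bar x)\vee\neg\mathsf{Val}(e,\bar a,\bar x)\vee\mathsf{Lit}(z,e,\dot P(\bar a))&(\mathrm P^+)\\
P(\bar x)\vee\neg\mathsf{Val}(e,\bar a,\bar x)\vee\mathsf{Lit}(z,e,\dot\neg\dot P(\bar a))&(\mathrm P^-)\\
g(\bar x)\not\approx y\vee\neg\mathsf{Val}(e,a,g(\bar x))\vee\neg\mathsf{Val}(e,b,y)\vee\mathsf{Lit}(z,e,a\,\dot\approx\,b)&(\mathrm E^+)\\
x\approx y\vee\neg\mathsf{Val}(e,a,x)\vee\neg\mathsf{Val}(e,b,y)\vee\mathsf{Lit}(z,e,\dot\neg(a\,\dot\approx\,b))&(\mathrm E^-)\\
\neg\mathsf{Lit}(z,e,\varphi)\vee\mathsf{Lit}(z,e,\varphi\,\dot\vee\,\psi)&(\mathrm D_1)\\
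\neg\mathsf{Lit}(z,e,\psi)\vee\mathsf{Lit}(z,e,\varphi\,\dot\vee\,\psi)&(\mathrm D_2)\\
\neg\mathsf{Lit}(z,e,\varphi)\vee S(e,\varphi)&(\mathrm D_3)\\
\neg S(e,\varphi)\vee\neg S(e,\dot\neg\varphi\,\dot\vee\,\psi)\vee S(e,\psi)&(\mathrm{MP})\\
\neg\mathsf{Ax}(\varphi)\vee S(e,\varphi)&(\mathrm{Ax})
\end{array}$$

Finally, we add a finite definite program that derives $\mathsf{Ax}(\ulcorner\gamma\urcorner)$ exactly when $\gamma$ is a logical axiom or belongs to $\mathcal I$, and then does so in polynomially many steps. This is the usual simulation of a Turing machine by Horn clauses [9, 13]. Over fresh sorts, one clause per constructor writes a code onto a tape, and finitely many clauses perform the transitions. These clauses and the reflective truth axioms form $\mathcal R^+$.

Call the symbols of $\Sigma$ and the symbols $\mathsf{get}$ *high*. We use a lexicographic path ordering in which they are above all other symbols. It has the following property:

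> (∗) If $s\succeq t$, then every variable of $t$ occurs in $s$. If moreover $t$ contains a high symbol, so does $s$.

For selection we keep clauses as lists. The first literal is selected if it is negative, and otherwise nothing is selected. The displayed clauses and (Gen) are listed as written. Input clauses and program clauses list their negative literals first.

### 5.2 Quoting the input

**Lemma 5** (Quotation)**.** *From a non-empty normal $\Sigma$-clause $C$ and $\mathcal R^+$, superposition derives in $O(|C|^2)$ inferences a unit having $S(e,\ulcorner C'\urcorner)$ as an instance. Here $e$ is a variable, and $C'$ is $C$ with some equations possibly reversed.*

*Proof.* We process the literals one at a time. Between rounds the clause has the form $U\vee F$, with the following invariant.

- $U$ lists the unprocessed literals, negative ones first. Up to renaming, each variable $x$ of $C$ is either unchanged or replaced by a term $\mathsf{get}(e_x,v_x)$, where $e_x$ is a variable and the $v_x$ are distinct variables.
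- $F$ has one literal $\mathsf{Lit}(z,e,\chi)$ for each processed literal. Here $e$ is a variable, $z$ occurs nowhere else, and $\chi$ is the code of that literal with $v_x$ naming $x$.

The substitution is injective on $\Sigma$-terms, so $U$ stays normal.

If $U$ has a negative literal, we process the first one, which is selected. Otherwise we process a maximal literal of $U$. It contains a high symbol or a variable of a base sort, and $F$ contains neither. By (∗), it is strictly maximal in the whole clause. There are five cases.

1. *The literal is $P(\bar s)$.* Resolve with $(\mathrm P^+)$.

2. *The literal is $\neg P(\bar s)$.* Resolve with $(\mathrm P^-)$. Its first literal becomes $P(\bar s)$. This is strictly maximal, since the other atoms have lower head symbols and no argument $\succeq P(\bar s)$.

3. *The literal is $s\not\approx t$.* By normality, we may name the sides so that $s$ is not a variable and $s\not\preceq t$. Superpose $(\mathrm E^-)$ into $s$, with $x\mapsto s$. The literal $s\approx y$ is strictly maximal by (∗): the only other literal containing $y$ has no high symbol, whereas $s$ has one. We obtain $y\not\approx t$, which we list first and remove by equality resolution.

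4. *The literal is $s\approx t$, and not both sides are variables.* Name the sides as in case 3. Superpose into the first literal of $(\mathrm E^+)$, taking $g$ to be the head of $s$. The unifier binds only $\bar x$. List the resulting $t\not\approx y$ first and remove it by equality resolution.

5. *The literal is an equation $x\approx x'$ between variables.* Proceed as in case 4 with $g=\mathsf{get}$. The unifier sends $x$ to $\mathsf{get}(e_x,v_x)$, with fresh arguments. By (∗) and the subterm property, a term equals or exceeds either side after this substitution exactly when it did so before. Strict maximality is therefore preserved.

In each case, the literal has been replaced by one $\mathsf{Lit}$ literal and by a literal $\neg\mathsf{Val}(e,a,r)$ for each of its arguments $r$. We list the $\mathsf{Val}$ literals first and the $\mathsf{Lit}$ literal last.

If $r$ is headed by $f\in\Sigma$, resolve with $(\mathrm V_2)$, whose positive literal is strictly maximal. Otherwise $r$ stands for a variable $x$ of $C$, and we resolve with $(\mathrm V_1)$. This either binds $x$ to $\mathsf{get}(e,v_x)$ or identifies $e$ with $e_x$. In both cases $a$ becomes $\mathsf{inj}(v_x)$. Removing all $\mathsf{Val}$ literals takes linearly many steps and restores the invariant.

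After the last round we have $\bigvee_{k=1}^m\mathsf{Lit}(z_k,e_k,\chi_k)$. Every literal is strictly maximal, because of its private variable $z_k$. With at most $m$ applications of $(\mathrm D_1)$ and $(\mathrm D_2)$, extend $\chi_k$ to the pattern for position $k$ in $\chi_1\,\dot\vee\cdots\dot\vee\,\chi_m$, with fresh variables in the other places.

Now factor these literals successively. Each factored literal stays maximal, since its first argument occurs in none of the remaining literals. One step with $(\mathrm D_3)$ gives $S(e,\chi_1\,\dot\vee\cdots\dot\vee\,\chi_m)$. Substituting variable names for the $v_x$ gives $S(e,\ulcorner C'\urcorner)$. □

### 5.3 Conservativeness and simulation

*Proof of Theorem 3.* (a) Expand a model of $\mathcal I$ to its reflective model. Interpret $\mathsf{Val}$ and $\mathsf{Lit}$ as stated, and interpret the program by its least model. Every formula recognised by $\mathsf{Ax}$ is true under all assignments, so (Ax) holds. The other new clauses hold by the meaning of their symbols.

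Conversely, take a model of $\mathcal R^+$. Since the $\mathsf v_i$ are distinct, induction on $\gamma$ shows that $S(e,\ulcorner\gamma\urcorner)$ holds exactly when $\gamma$ holds under $x_i\mapsto\mathsf{get}(e,\mathsf v_i)$. Using $\mathsf{push}$, we can give finitely many variables any prescribed values. Hence (Ax) and the program imply every formula in $\mathcal I$.

(b) We may assume that $\Gamma$ does not contain the empty clause. Apply Lemma 5 to each clause $C\in\Gamma$ used in the proof. The Hilbert calculus derives $C$ from $C'$ in polynomial size, so we may assume that the proof uses the hypotheses $C'$.

When the negative literals of a Horn clause come first, they can be resolved in turn against positive units, with no ordering obstacle. If those units generalise the premises of an instance of the clause, the resulting unit generalises its conclusion.

For each line $\gamma$ of the proof, we use this observation to derive a unit generalising $S(e,\ulcorner\gamma\urcorner)$, with $e$ a variable.

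- Hypotheses are supplied by Lemma 5.
- Logical axioms and members of $\mathcal I$ are supplied by the program and (Ax), in polynomially many steps.
- Modus ponens takes two steps with (MP).
- Generalisation takes one step with (Gen), since the environment in the premise is a variable.

The last unit resolves with $\neg\mathbf T[\alpha]$. If $\alpha=\bot$, it resolves with the axiom $\neg S(e,\dot\bot)$. □

Both hard families have polynomial-size Hilbert proofs, so both now have polynomially long refutations. The growing signature of $\beta_n$ causes no difficulty. With $\mathcal I=\emptyset$ and one tape symbol for each predicate, the running time of the axiom test is bounded by a polynomial independent of $n$.

## 6 Conclusion

With the reflective axioms of [11], superposition can need about as many inferences as a truth table has rows, even for a conjunction of trivial ground tautologies. No choice of ordering or selection avoids this. When propositional base symbols are least in the ordering, no axiomatisation that expands base models on common domains avoids an exponential bound either. Changing both the axioms and the ordering gives a polynomial simulation of Hilbert proofs with induction.

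The simulation shows that short refutations exist. It does not show that a prover will find them, or that they survive redundancy elimination. We also leave open whether the original axioms admit such a simulation for inductive conjectures that are not encoded, and whether other encoded conjectures remain hard in the presence of splitting and subsumption resolution.
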